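\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\HD}{\mathcal H_{K,D}}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Exact Learning Rates for Kernel-based $L_2$-Boosting\\ with Structure Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel-based re-scaled boosting with truncation (KReBooT) builds kernel expansions whose
coefficients have small $\ell_1$ norm. Wang, Guo and Lin proved that it learns at the rate
$m^{-1/(1+s)}$, up to logarithms, when the regression function lies in the range of the kernel
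integral operator and the eigenvalues decay like $\ell^{-1/s}$. Under the same assumptions we
show that its exact worst-case rate is $m^{-(1+s)/(1+2s)}(\log m)^{s/(1+2s)}$. The lower bound
holds for all truncation levels and stopping times, and both bounds hold for the kernel LASSO as
well. We also find the exact worst-case rate under any polynomial decay of the Kolmogorov widths
of the kernel. In particular, for Sobolev kernels KReBooT is minimax optimal up to a logarithm.
Finally, we add one screening step that uses only the inputs. Under the original assumptions, and
without knowing $s$, the screened algorithm attains the minimax rate $m^{-2/(2+s)}$ with no
logarithmic loss. It keeps the $\ell_1$ constraint and the resistance to overfitting, and it uses
$\mathcal O(m^{s/(2+s)})$ kernel sections, which is the smallest possible order.
\end{abstract}

\noindent\textbf{Keywords:} learning theory, kernel methods, boosting, kernel LASSO, lower bounds

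\section{Introduction}

Kernel methods estimate a regression function $f_\rho$ from $m$ samples by a linear combination of
kernel sections. Their accuracy is usually described through the integral operator $L_K$ of the
kernel. If $f_\rho$ lies in the range of $L_K$ and the eigenvalues of $L_K$ are
$\mathcal O(\ell^{-1/s})$ with $0<s<1$, the minimax rate is $m^{-2/(2+s)}$, and kernel ridge
regression attains it \citep{Caponnetto2007}. So does its Nystr\"om approximation with
$\mathcal O(m^{s/(2+s)}\log m)$ centers drawn according to leverage scores \citep{Rudi2015}.

A second family of methods controls the $\ell_1$ norm of the coefficients or adds one kernel
section at a time. It contains the kernel LASSO \citep{Shi2011,Shi2019}, greedy algorithms
\citep{Barron2008}, truncated boosting \citep{Zhang2005} and re-scaled boosting \citep{Wang2019}.
\citet{Wang2020} merged the last two into KReBooT. Under the two conditions above, they proved
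that after $k\gtrsim m^{1/(1+s)}$ iterations its excess risk is, with confidence $1-\delta$, at most
\begin{equation}\label{eq:old}
 C\,(\log(k+1))^2\,m^{-\frac1{1+s}}\log^4\frac{18}{\delta}.
\end{equation}
They attributed the distance between \eqref{eq:old} and the minimax rate to the structure
constraint.\footnote{We quote the arXiv version. Of the 2025 journal version we have seen only the
abstract, which states no rate. By Theorem~\ref{thm:lower}, no bound for KReBooT that is uniform
under these two conditions can be of smaller order than \eqref{eq:exact} with $\theta=0$.}

In this paper we determine how much of that distance is real, and then remove it. First,
\eqref{eq:old} can be improved by a power of $m$ with no change to the algorithm or the
assumptions (Theorem~\ref{thm:upper}). Second, the improved rate is exact, logarithm included, and
no choice of truncation level or stopping time does better (Theorem~\ref{thm:lower}). Both
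results are proved along a scale of conditions on the Kolmogorov widths of the kernel, whose
weakest member is void. Third, the remaining loss is not forced by the $\ell_1$ constraint. If the
weak learners are screened once before boosting starts, the same iteration attains the minimax rate
with the optimal number of terms (Theorem~\ref{thm:screen}). Table~\ref{tab} collects the rates.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcl}
\hline
Method & Rate & Exponent at $s=\frac12$ & Status\\
\hline
KReBooT \citep{Wang2020} & $m^{-\frac1{1+s}}(\log m)^2$ & $2/3$ & upper bound\\
KReBooT, kernel LASSO & $m^{-\frac{1+s}{1+2s}}(\log m)^{\frac s{1+2s}}$ & $3/4$ & exact\\
The same, with $\theta=1/s-1$ & $m^{-\frac2{2+s}}(\log m)^{\frac s{2+s}}$ & $4/5$ & exact\\
Screened KReBooT & $m^{-\frac2{2+s}}$ & $4/5$ & minimax\\
\hline
\end{tabular}
\caption{Worst-case rates. Only the third row uses the width condition
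(Assumption~\ref{as:width}). In the last three rows the truncation level is a large enough
constant.}\label{tab}
\end{table}

Several tools come from earlier work. Splitting the noise along a subspace that is close to all
weak learners is the device of \citet{Dalalyan2017} for the LASSO with correlated design; see also
\citet{Koltchinskii2009}. Lower bounds for the LASSO that hold for every penalty are known in
sparse linear regression \citep{Dalalyan2017,Zhang2017}. Ours uses a different construction and an
invariant of the whole boosting path. The screening step is the lower barrier method of
\citet{Batson2012}, started from a ridge term. Dimension-free forms of that method are given by
\citet{Cohen2016} and \citet{Chkifa2026}, and the latter paper also treats equal weights.

Section~\ref{sec:alg} describes the two algorithms, and Section~\ref{sec:num} gives their
deterministic properties. Section~\ref{sec:rates} states and discusses the learning rates.
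Section~\ref{sec:proofs} contains the proofs. We report no experiments.

\section{KReBooT and Screened KReBooT}\label{sec:alg}

Let $\mathcal X$ be a compact metric space. Let $K$ be a continuous, symmetric, positive
semi-definite kernel on $\mathcal X$ with $K(x,x)\le1$ and reproducing kernel Hilbert space
$(\HK,\|\cdot\|_K)$. The sample is $D=\{(x_i,y_i)\}_{i=1}^m\subset\mathcal X\times[-M,M]$. Put
$K_x=K(\cdot,x)$, $S=\{K_{x_1},\dots,K_{x_m}\}$ and $\HD=\spn S$. On $\mathbb R^m$ we use
$\langle v,w\rangle_m=\frac1m\sum_iv_iw_i$ and its norm $\|\cdot\|_m$. Inside these symbols a
function stands for its values at $x_1,\dots,x_m$, and $y=(y_i)_{i=1}^m$.

For $S'\subset S$ and $f\in\spn S'$, let $\|f\|_{\ell_1(S')}$ be the least sum of absolute
coefficients among all expansions of $f$ in $S'$. We abbreviate
$\|f\|_{\ell_1}=\|f\|_{\ell_1(S)}$. Then
$\|f\|_\infty\le\|f\|_K\le\|f\|_{\ell_1}\le\|f\|_{\ell_1(S')}$.

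Given $\alpha_k\in[0,1]$ and closed intervals $\Lambda_k\ni0$, boosting on a dictionary
$S'\subset S$ sets $f_0=0$ and repeats two steps for $k=1,2,\dots$.

\smallskip\noindent\emph{Step 1 (Selection).} Choose
\begin{equation}\label{eq:select}
 g_k\in\arg\max_{g\in S'}|\langle y-f_{k-1},g\rangle_m|.
\end{equation}
\emph{Step 2 (Update).} Set
\begin{equation}\label{eq:update}
 f_k=(1-\alpha_k)f_{k-1}+\beta_kg_k,\qquad
 \beta_k\in\arg\min_{\beta\in\Lambda_k}\|y-(1-\alpha_k)f_{k-1}-\beta g_k\|_m .
\end{equation}
Except in Theorem~\ref{thm:lower}, we take
\begin{equation}\label{eq:par}
 \alpha_k=\frac2{k+2},\qquad\Lambda_k=[-\alpha_kl_k,\alpha_kl_k],\qquad0\le l_1\le l_2\le\cdots.
\end{equation}
KReBooT is the case $S'=S$, and its iterates are denoted by $f_{D,k}$. The following structure
constraint is due to \citet{Wang2020}.

\begin{lemma}\label{lem:l1}
Under \eqref{eq:par}, $\|f_k\|_{\ell_1(S')}\le l_k$ for all $k\ge1$.
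\end{lemma}

\begin{proof}
We have $\|f_k\|_{\ell_1(S')}\le(1-\alpha_k)\|f_{k-1}\|_{\ell_1(S')}+\alpha_kl_k$. Now use
induction and the monotonicity of $l_k$.
\end{proof}

To define the screening, write $(v\otimes v)f=\langle f,v\rangle_Kv$ and
\[
 L_{K,D}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},\qquad
 \mathcal N_D(\lambda)=\Tr\big(L_{K,D}(L_{K,D}+\lambda I)^{-1}\big).
\]
\emph{Step 0 (Screening).} Let $\hat n$ be the least integer $n\ge1$ with
$\mathcal N_D(\sqrt{n/m})\le n$, and put $\hat\lambda=\sqrt{\hat n/m}$. On the space $\HD$ define
\begin{equation}\label{eq:screen}
 A_0=\hat n(L_{K,D}+\hat\lambda I),\qquad
 A_t=A_{t-1}-\tfrac12L_{K,D}+K_{x_{i_t}}\otimes K_{x_{i_t}},\quad t=1,\dots,4\hat n,
\end{equation}
where $i_t\in\{1,\dots,m\}$ is the smallest index that minimizes $\Tr(L_{K,D}A_t^{-1})$. Indices may
repeat. Set $\hat S=\{K_{x_{i_t}}:1\le t\le4\hat n\}$.

\smallskip
\emph{Screened KReBooT} is the case $S'=\hat S$, and its iterates are denoted by $\hat f_{D,k}$.
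Step 0 has no tuning parameter and does not look at the outputs. It can be carried out from the
kernel matrix in polynomially many arithmetic operations. It does involve matrix inversions, so
we claim no saving in training time.

\section{Numerical Convergence on Full and Screened Dictionaries}\label{sec:num}

Write $\Delta(f,g)=\|y-f\|_m^2-\|y-g\|_m^2$. The next lemma is the $\mathcal O(1/k)$ convergence
of \citet{Wang2020}, stated for an arbitrary dictionary. Its proof is the usual one for relaxed
greedy algorithms \citep{Barron2008}.

\begin{lemma}\label{lem:num}
Assume \eqref{eq:par}, and let $g\in\spn S'$ satisfy $\|g\|_{\ell_1(S')}\le B\le l_{k_0}$ for some
$k_0\ge1$. Then
\[
 \Delta(f_k,g)\le\frac{k_0M^2+4(M+B)^2}{k}\qquad\text{for all }k\ge1 .
\]
\end{lemma}

Thus a smaller dictionary converges equally fast, provided it still contains a good approximant of
bounded $\ell_1$ norm. Step 0 guarantees this for every sample.

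\begin{proposition}\label{prop:screen}
All operators inverted in Step 0 are positive definite. For every $h\in\mathbb R^m$ there is
$\hat g\in\spn\hat S$ with
\[
 \|\hat g\|_{\ell_1(\hat S)}\le2\|h\|_m,\qquad
 \Big\|\hat g-\frac1m\sum_{i=1}^mh_iK_{x_i}\Big\|_m\le\hat\lambda\|h\|_m .
\]
\end{proposition}

The squared error $\hat\lambda^2=\hat n/m$ has the same order as the variance of a least squares
fit with $4\hat n$ terms. This balance is the reason for the definition of $\hat n$.

\section{Learning Rate Analysis}\label{sec:rates}

From now on the samples are drawn independently from a distribution $\rho$ on
$\mathcal X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho(x)=\Ex[y\mid x]$.
The risk $\mathcal E(f)=\int(f(x)-y)^2d\rho$ satisfies
$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of
$L^2_{\rho_X}$. Let $L_Kf=\int K_xf(x)\,d\rho_X$. This operator has the same nonzero eigenvalues
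on $L^2_{\rho_X}$ and on $\HK$. We list them as $\mu_1\ge\mu_2\ge\cdots$, adding zeros if there
are finitely many. The first two assumptions are those of \citet{Wang2020}.

\begin{assumption}\label{as:source}
There are $R>0$ and $h_\rho$ with $\|h_\rho\|_\rho\le R$ such that $f_\rho=L_Kh_\rho$.
\end{assumption}

\begin{assumption}\label{as:eig}
There are $c>0$ and $0<s<1$ such that $\mu_\ell\le c\ell^{-1/s}$ for all $\ell\ge1$.
\end{assumption}

The third assumption bounds the Kolmogorov widths of $\{K_x:x\in\mathcal X\}$. We write $P_V$ for
the orthogonal projection onto a subspace $V$.

\begin{assumption}\label{as:width}
There are $c'>0$ and $0\le\theta\le1/s-1$ such that, for every $n\ge1$, some subspace
$V_n\subset\HK$ of dimension at most $n$ satisfies $\sup_x\|K_x-P_{V_n}K_x\|_K^2\le c'n^{-\theta}$.
\end{assumption}

\emph{Assumption~\ref{as:width} always holds with $\theta=0$ and $c'=1$}, so it is no additional
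restriction. The upper limit on $\theta$ loses nothing either. Indeed, the width bound gives
\[
 n\mu_{2n}\le\sum_{\ell>n}\mu_\ell\le\Tr\big((I-P_{V_n})L_K\big)\le c'n^{-\theta},
\]
so for $\theta>0$ it implies Assumption~\ref{as:eig} with $s=1/(1+\theta)$, for every $\rho_X$.

Throughout, $0<\delta<1$ and
\begin{equation}\label{eq:q}
 q=\frac1{2+\theta+1/s},\qquad u=\log\frac{20m}{\delta}>2 .
\end{equation}
As $\theta$ runs from $0$ to $1/s-1$, the exponent $1-q$ runs from $\frac{1+s}{1+2s}$ to
$\frac2{2+s}$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:source}--\ref{as:width} and \eqref{eq:par} hold, with $l_{k_0}\ge2R$ for
some $k_0$. With confidence $1-\delta$, simultaneously for all $k\ge1$,
\begin{equation}\label{eq:upper}
 \mathcal E(f_{D,k})-\mathcal E(f_\rho)\le
 C\left\{\frac{\big((1+l_k)^2u\big)^q}{m^{1-q}}+\frac{(1+l_k)^2u}{m}+\frac{k_0}k\right\},
\end{equation}
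where $C$ depends only on $M,R,c,c'$.
\end{theorem}

The choice $l_k=c_0\log(k+1)$ of \citet{Wang2020} is admissible, with
$k_0=\lceil e^{2R/c_0}\rceil$. Take $\theta=0$ and note that $\frac{1+s}{1+2s}>\frac1{1+s}$. Then
\eqref{eq:upper} implies \eqref{eq:old} for $k\ge m^{1/(1+s)}$, and for $k=m$ it gives
$m^{-(1+s)/(1+2s)}$ up to logarithms. For a constant level $l_k\equiv L\ge2R$, $\delta=1/m$ and any
$\theta$, it gives
\begin{equation}\label{eq:exact}
 \sup_{k\ge m^{1-q}}\big\{\mathcal E(f_{D,k})-\mathcal E(f_\rho)\big\}
 =\mathcal O\big(m^{-(1-q)}(\log m)^q\big).
\end{equation}
The same rate holds for the kernel LASSO
\begin{equation}\label{eq:lasso}
 f^{\rm L}_{D,\gamma}\in\arg\min_{f\in\HD}\big\{\|y-f\|_m^2+2\gamma\|f\|_{\ell_1}\big\}.
\end{equation}

\begin{corollary}\label{cor:lasso}
Under Assumptions~\ref{as:source}--\ref{as:width} there are $C_0$ and $C$, depending only on
$M,R,c,c'$, such that with confidence $1-\delta$ we have
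$\mathcal E(f^{\rm L}_{D,\gamma})-\mathcal E(f_\rho)\le C\gamma$ for all
$\gamma\ge C_0((mu)^q+u)/m$.
\end{corollary}

For examples, let $\mathcal X=[0,1]^d$ and let $V_n$ be spanned by the kernel sections on a uniform
grid. The quantity in Assumption~\ref{as:width} is then the squared power function of kernel
interpolation, for which standard bounds are available \citep[Chapter 11]{Wendland2005}. If $\HK$
is a Sobolev space of order $\sigma>d/2$, they give $\theta=2\sigma/d-1$ and $s=d/(2\sigma)$. The
exponent in \eqref{eq:exact} is then the minimax exponent $4\sigma/(4\sigma+d)$, and no condition on
$\rho_X$ is needed. If $K\in C^\nu(\mathcal X\times\mathcal X)$, they give $\theta=\nu/d$ and the
exponent $1-d/(3d+2\nu)$. By comparison, the covering number approach to the kernel LASSO of
\citet{Shi2019}, which also allows indefinite kernels, leads to $1-d/(2d+2\nu)$.

We next show that \eqref{eq:exact} cannot be improved. Let $\mathcal P(s,\theta)$ be the class of
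all problems $(\mathcal X,K,\rho)$ that satisfy Assumptions~\ref{as:source}--\ref{as:width} with
$M=R=c=c'=1$.

\begin{theorem}\label{thm:lower}
Let $0<s<1$ and $0\le\theta\le1/s-1$. There are $c_*=c_*(s,\theta)>0$ and, for every large $m$, a
problem in $\mathcal P(s,\theta)$ such that, with probability tending to one as $m\to\infty$,
\begin{equation}\label{eq:lower}
 \mathcal E(f)-\mathcal E(f_\rho)\ge c_*\,m^{-(1-q)}(\log m)^q
\end{equation}
holds simultaneously for the following functions $f$:
\begin{enumerate}
\item[(a)] all iterates of \eqref{eq:select}--\eqref{eq:update} on $S'=S$, for all choices of
$\alpha_k\in[0,2/3]$ and of closed intervals $\Lambda_k\ni0$;
\item[(b)] all solutions of \eqref{eq:lasso}, for all $\gamma\ge0$.
\end{enumerate}
If $\theta>0$, the pair $(\mathcal X,K)$ can be chosen independently of $m$.
\end{theorem}

Since the bound is simultaneous, the parameters and the stopping time may depend on the data and
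even on $\rho$. Part (a) includes KReBooT with any sequence $l_k$. It also includes plain
$L_2$-Boosting ($\alpha_k=0$, $\Lambda_k=\mathbb R$), truncated boosting ($\alpha_k=0$) and
re-scaled boosting ($\Lambda_k=\mathbb R$), when these select by \eqref{eq:select}. As usual for
worst-case bounds, the hard distribution depends on $m$, and a particular problem may be learned
faster.

The proof places a weak signal next to many directions of pure noise. The rule \eqref{eq:select}
cannot select the signal until half of the noise energy in these directions has been fitted.
Screening removes this obstruction.

\begin{theorem}\label{thm:screen}
Let Assumptions~\ref{as:source} and~\ref{as:eig} and \eqref{eq:par} hold, with $l_{k_0}\ge4R$ for
some $k_0$. With confidence $1-\delta$ we have $|\hat S|\le C(m^{s/(2+s)}+u)$ and, simultaneously
for all $k\ge1$, $\|\hat f_{D,k}\|_{\ell_1(\hat S)}\le l_k$ and
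\begin{equation}\label{eq:screenrate}
 \mathcal E(\hat f_{D,k})-\mathcal E(f_\rho)\le
 C\left\{m^{-\frac2{2+s}}+\frac{(1+l_k)^2u}{m}+\frac{k_0}k\right\},
\end{equation}
where $C$ depends only on $M,R,c,s$.
\end{theorem}

The leading term contains neither $k$ nor a logarithm. With $l_k=c_0\log(k+1)$ the algorithm uses no
knowledge of $s$, $c$, $R$ or $M$. For fixed $\delta$, its error is then $\mathcal O(m^{-2/(2+s)})$
throughout the range
\[
 m^{2/(2+s)}\le k\le\exp\big(m^{s/(4+2s)}/\sqrt u\big),
\]
which contains $k=m$ when $m$ is large. With a constant level $l_k\equiv L\ge4R$ there is no upper
limit on $k$. In that case the error is bounded, so $\delta=1/m$ gives the same rate in
expectation.

Both the rate and the number of terms in Theorem~\ref{thm:screen} are optimal. Part (a) below is
the classical minimax bound \citep{Caponnetto2007}. We include a proof for bounded outputs.

\begin{proposition}\label{prop:opt}
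Let $0<s<1$ and $0\le\theta\le1/s-1$.
\begin{enumerate}
\item[(a)] There is $c_1=c_1(s)>0$ such that every estimator has expected excess risk at least
$c_1m^{-2/(2+s)}$ on some problem in $\mathcal P(s,\theta)$.
\item[(b)] For every $C_1>0$ there is $c_2>0$ with the following property. For every large $m$
there is a problem in $\mathcal P(s,\theta)$ on which each linear combination of at most
$c_2m^{s/(2+s)}$ kernel sections has excess risk greater than $C_1m^{-2/(2+s)}$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{sec:proofs}

The constant $C$ may change from line to line, and depends only on the quantities named in the
statement being proved. For $f\in\HK$ we use the identities
$\langle L_Kf,f\rangle_K=\|f\|_\rho^2$ and $\langle L_{K,D}f,f\rangle_K=\|f\|_m^2$.

\subsection{Proof of Lemma~\ref{lem:num}}

Since $0\in\Lambda_k$, we have $\|y-f_k\|_m\le(1-\alpha_k)\|y-f_{k-1}\|_m+\alpha_k\|y\|_m$. By
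induction $\|y-f_k\|_m\le M$. Hence $\Delta_k:=\Delta(f_k,g)\le M^2$ for all $k\ge0$, which proves
the claim for $k<k_0$.

Let $k\ge k_0$, $e=y-f_{k-1}$ and $H=(M+B)^2$. By \eqref{eq:select}, one of the two functions
$z=\pm Bg_k$ satisfies $\langle e,z\rangle_m\ge\langle e,g\rangle_m$. Since
$\pm\alpha_kB\in\Lambda_k$,
\begin{align*}
 \|y-f_k\|_m^2&\le\|(1-\alpha_k)e+\alpha_k(y-z)\|_m^2\\
 &\le(1-\alpha_k)^2\|e\|_m^2+2\alpha_k(1-\alpha_k)\langle e,y-g\rangle_m+\alpha_k^2H\\
 &\le(1-\alpha_k)\|e\|_m^2+\alpha_k\|y-g\|_m^2+\alpha_k^2H .
\end{align*}
Thus $\Delta_k\le(1-\alpha_k)\Delta_{k-1}+\alpha_k^2H$, and so
$(k+1)(k+2)\Delta_k\le k(k+1)\Delta_{k-1}+4H$. Summing from $k_0$ to $k$ gives
$(k+1)(k+2)\Delta_k\le k_0(k_0+1)M^2+4Hk$, and the claim follows.\qed

\subsection{Proof of Proposition~\ref{prop:screen}}

We begin with the lower barrier step of \citet{Batson2012}, in the form needed here.

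\begin{lemma}\label{lem:barrier}
In a nonzero finite-dimensional Hilbert space, let $\frac1m\sum_{i=1}^mv_i\otimes v_i=I$, and let
$B\succ0$ satisfy $\Tr B^{-1}\le1$. Then $F=B-\frac12I\succ0$, and
$\Tr(F+v_i\otimes v_i)^{-1}\le\Tr B^{-1}$ for some $i$.
\end{lemma}

\begin{proof}
The trace condition gives $B\succeq I$, so $F\succ0$. The operators $F$ and $B$ commute, and
$F^{-1}=B^{-1}+\frac12F^{-1}B^{-1}$. Put $d=\Tr F^{-1}-\Tr B^{-1}=\frac12\Tr(F^{-1}B^{-1})$. The
Cauchy--Schwarz inequality gives $4d^2\le\Tr(B^{-1})\Tr(F^{-2}B^{-1})\le\Tr(F^{-2}B^{-1})$. Hence
\[
 \Tr F^{-2}=2d+\tfrac12\Tr(F^{-2}B^{-1})\ge2d+2d^2\ge d\,(1+\Tr F^{-1}).
\]
The two ends of this chain are the averages over $i$ of $\langle F^{-2}v_i,v_i\rangle$ and of
$d(1+\langle F^{-1}v_i,v_i\rangle)$. So the first is at least the second for some $i$. For this $i$
the Sherman--Morrison formula yields
\[
 \Tr(F+v_i\otimes v_i)^{-1}=\Tr F^{-1}-\frac{\langle F^{-2}v_i,v_i\rangle}
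 {1+\langle F^{-1}v_i,v_i\rangle}\le\Tr F^{-1}-d=\Tr B^{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
We may assume $\HD\ne\{0\}$. The operator $L_{K,D}$ is positive definite on $\HD$, because
$\|f\|_m=0$ means that $f$ is orthogonal to $S$. Put $v_i=L_{K,D}^{-1/2}K_{x_i}$ and
$B_t=L_{K,D}^{-1/2}A_tL_{K,D}^{-1/2}$. Then
\[
 \frac1m\sum_iv_i\otimes v_i=I,\qquad B_t=B_{t-1}-\tfrac12I+v_{i_t}\otimes v_{i_t},\qquad
 \Tr B_0^{-1}=\frac{\mathcal N_D(\hat\lambda)}{\hat n}\le1,
\]
and Step 0 minimizes $\Tr B_t^{-1}$. By Lemma~\ref{lem:barrier} and induction, every candidate for
$B_t$ is positive definite, and the chosen one has $\Tr B_t^{-1}\le1$.

Let $L'=\hat n^{-1}\sum_{t=1}^{4\hat n}K_{x_{i_t}}\otimes K_{x_{i_t}}$. By \eqref{eq:screen},
$A_{4\hat n}=\hat n(L'+\hat\lambda I-L_{K,D})$. Since this operator is positive definite,
\begin{equation}\label{eq:dom}
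 L_{K,D}\preceq L'+\hat\lambda I .
\end{equation}
We pass from \eqref{eq:dom} to bounded coefficients by a ridge argument, as in the analysis of
kernel quadrature by \citet{Bach2017}. Put $g=\frac1m\sum_ih_iK_{x_i}$,
$v=(L'+\hat\lambda I)^{-1}g$ and
\[
 \hat g=L'v=\frac1{\hat n}\sum_{t=1}^{4\hat n}v(x_{i_t})K_{x_{i_t}},\qquad
 Z=\langle(L'+\hat\lambda I)v,v\rangle_K .
\]
By \eqref{eq:dom}, $\|v\|_m^2\le Z$. Also
$Z=\langle g,v\rangle_K=\langle h,v\rangle_m\le\|h\|_m\sqrt Z$, so $Z\le\|h\|_m^2$. Therefore
$\|g-\hat g\|_m=\hat\lambda\|v\|_m\le\hat\lambda\|h\|_m$. Finally, by the Cauchy--Schwarz inequality,
\[
 \|\hat g\|_{\ell_1(\hat S)}\le2\Big(\frac1{\hat n}\sum_{t=1}^{4\hat n}v(x_{i_t})^2\Big)^{1/2}
 \le2\sqrt Z\le2\|h\|_m.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:lasso}}

The proof has four parts. We approximate $f_\rho$ from $\HD$, compare the empirical and population
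norms, bound the effect of the noise, and combine the three estimates.

\subsubsection{Approximation error estimate}

If $Z_1,\dots,Z_m$ are independent copies of $Z\in[0,1]$, then $\Ex e^{Z}\le e^{2\Ex Z}$. By
Markov's inequality,
\begin{equation}\label{eq:chernoff}
 \frac1m\sum_{i=1}^mZ_i\le2\Ex Z+\frac um\quad\text{with probability at least }1-e^{-u}.
\end{equation}
We also use \citet[Lemma 2]{Smale2007}. For independent copies $\xi_i$ of a Hilbert space valued
variable with $\|\xi\|\le T$ and $\Ex\|\xi\|^2\le R^2$, it states that
\begin{equation}\label{eq:sz}
 \Big\|\frac1m\sum_{i=1}^m\xi_i-\Ex\xi\Big\|\le\frac{2Tu}m+R\sqrt{\frac{2u}m}
 \quad\text{with probability at least }1-2e^{-u}.
\end{equation}

\begin{lemma}\label{lem:approx}
Under Assumption~\ref{as:source}, with probability at least $1-3e^{-u}$ there is $h\in\mathbb R^m$
such that $g_D=\frac1m\sum_ih_iK_{x_i}$ satisfies
\[
 \|g_D\|_{\ell_1}\le\|h\|_m\le2R,\qquad\|g_D-f_\rho\|_m\le\|g_D-f_\rho\|_K\le5R\sqrt{u/m}.
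\]
\end{lemma}

\begin{proof}
Let $T=R\sqrt{m/u}$, $\tilde h=h_\rho\mathbf 1_{\{|h_\rho|\le T\}}$ and $h_i=\tilde h(x_i)$.
Inequality \eqref{eq:chernoff} with $Z=\tilde h(x)^2/T^2$ gives $\|h\|_m^2\le3R^2$. Inequality
\eqref{eq:sz} with $\xi=\tilde h(x)K_x$ gives $\|g_D-L_K\tilde h\|_K\le(2+\sqrt2)R\sqrt{u/m}$.
Finally, $\|L_K\tilde h-f_\rho\|_K\le\int|h_\rho-\tilde h|\,d\rho_X\le R^2/T=R\sqrt{u/m}$.
\end{proof}

\subsubsection{Comparison of empirical and population norms}

We use the matrix Bernstein inequality of \citet[Theorem 7.7.1]{Tropp2015}, applied to both signs.
Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le U$ and
$\sum_i\Ex X_i^2\preceq V$. For $t\ge\|V\|^{1/2}+U/3$,
\begin{equation}\label{eq:tropp}
 \Pr\Big\{\Big\|\sum_iX_i\Big\|\ge t\Big\}\le\frac{8\Tr V}{\|V\|}
 \exp\Big(-\frac{t^2/2}{\|V\|+Ut/3}\Big).
\end{equation}
The following consequence is standard; compare \citet{Rudi2015}.

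\begin{lemma}\label{lem:norms}
With probability at least $1-9me^{-u}$, every $f\in\HK$ satisfies
\[
 \|f\|_\rho^2\le2\|f\|_m^2+\frac{10u}m\|f\|_K^2,\qquad
 \|f\|_m^2\le2\|f\|_\rho^2+\frac{10u}m\|f\|_K^2 .
\]
\end{lemma}

\begin{proof}
Put $\lambda=10u/m$, $\xi_i=(L_K+\lambda I)^{-1/2}K_{x_i}$ and
$T=\Ex\,\xi_i\otimes\xi_i=L_K(L_K+\lambda I)^{-1}$. Then $\|\xi_i\|_K^2\le1/\lambda$, $T\preceq I$
and $\Tr T\le1/\lambda\le m/20$. The space $\HK$ is separable. Let $Q$ project onto the first $j$
vectors of an orthonormal basis, and put $X_i=Q(\xi_i\otimes\xi_i-T)Q$. Then $\|X_i\|\le1/\lambda$
and $\Ex X_i^2\preceq QTQ/\lambda$.

Let $T'$ be obtained from $QTQ$ by raising one largest eigenvalue to $1$. Apply \eqref{eq:tropp}
with $V=mT'/\lambda$, $U=1/\lambda$ and $t=m/2$. This is allowed because $m\lambda\ge20$. The
resulting bound is at most $8(1+m/20)e^{-3m\lambda/28}\le9me^{-u}$. As $j$ increases,
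$\|\sum_iX_i\|$ increases to $\|\sum_i(\xi_i\otimes\xi_i-T)\|$. So with the stated probability
$\|\frac1m\sum_i\xi_i\otimes\xi_i-T\|\le\frac12$. This means that
\[
 \big|\|f\|_m^2-\|f\|_\rho^2\big|\le\tfrac12\big(\|f\|_\rho^2+\lambda\|f\|_K^2\big)
 \qquad\text{for all }f\in\HK,
\]
which implies both inequalities.
\end{proof}

The next lemma shows that all weak learners are close to one low-dimensional space. In it the
eigenvalue decay and the width decay multiply.

\begin{lemma}\label{lem:width}
Let Assumptions~\ref{as:eig} and~\ref{as:width} hold. There are subspaces $W_n\subset\mathbb R^m$,
$n\ge1$, that depend only on the inputs, with $\dim W_n\le2n$ and $W_n=\mathbb R^m$ for $n\ge m$,
such that on the event of Lemma~\ref{lem:norms}
\[
 \omega_n^2:=\max_i\|(I-P_{W_n})K_{x_i}\|_m^2\le2cc'n^{2-1/q}+\frac{10u}m .
\]
\end{lemma}

\begin{proof}
Only $n<m$ needs proof. Let $Q_n$ be the projection in $\HK$ onto the span of $n$ leading
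eigenvectors of $L_K$, or onto the range of $L_K$ if its rank is smaller. Let $W_n$ consist of the
value vectors of the functions in $V_n+Q_n\HK$. Put $e_x=(I-Q_n)(I-P_{V_n})K_x$. Then
$K_x-e_x\in V_n+Q_n\HK$, and
\[
 \|e_x\|_K^2\le\min\{1,c'n^{-\theta}\},\qquad
 \|e_x\|_\rho^2\le\mu_{n+1}\|e_x\|_K^2\le cc'n^{-\theta-1/s}=cc'n^{2-1/q}.
\]
Now apply the second inequality of Lemma~\ref{lem:norms} to $e_{x_i}$.
\end{proof}

\subsubsection{Sample error estimate}

The splitting of the noise below follows \citet{Dalalyan2017}.

\begin{lemma}\label{lem:oracle}
Let a subspace $W\subset\mathbb R^m$ and a dictionary $S'\subset S$ depend only on the inputs. Put
$\omega=\max_{g\in S'}\|(I-P_W)g\|_m$. With probability at least $1-2e^{-u}$, all $f,g\in\spn S'$
satisfy
\[
 \|f-g\|_m^2\le2\Delta(f,g)+8\|g-f_\rho\|_m^2+\frac{16M^2(\dim W+2u)}m
 +8M\omega\sqrt{\frac um}\,\|f-g\|_{\ell_1(S')}.
\]
\end{lemma}

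\begin{proof}
Condition on the inputs, and write $P=P_W$, $N=\dim W$ and $\epsilon_i=y_i-f_\rho(x_i)$. The
$\epsilon_i$ are independent and centered, and each lies in an interval of length $2M$. By
Hoeffding's lemma, $\Ex e^{v\cdot\epsilon}\le e^{M^2|v|^2/2}$ for $v\in\mathbb R^m$, where $|\cdot|$
is the Euclidean norm. For an independent standard Gaussian vector $Z$,
\[
 \Ex\exp\frac{|P\epsilon|^2}{4M^2}=\Ex\exp\frac{\epsilon\cdot PZ}{\sqrt2M}
 \le\Ex\exp\frac{|PZ|^2}4=2^{N/2}.
\]
Hence $\|P\epsilon\|_m^2\le M^2(2N+4u)/m$ outside an event of probability $e^{-u}$. By Hoeffding's
inequality and a union bound,
\[
 \max_{g\in S'}|\langle\epsilon,(I-P)g\rangle_m|\le2M\omega\sqrt{u/m}
\]
outside an event of probability $2me^{-2u}\le e^{-u}$. When both bounds hold, $v=f-g$ satisfies
\begin{align*}
 \|v\|_m^2&=\Delta(f,g)+2\langle f_\rho-g,v\rangle_m+2\langle P\epsilon,v\rangle_m
 +2\langle\epsilon,(I-P)v\rangle_m\\
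 &\le\Delta(f,g)+4\|g-f_\rho\|_m^2+4\|P\epsilon\|_m^2+\tfrac12\|v\|_m^2
 +4M\omega\sqrt{u/m}\,\|v\|_{\ell_1(S')}.
\end{align*}
Rearranging proves the lemma.
\end{proof}

\subsubsection{Generalization error analysis}

Assumption~\ref{as:source} gives $\|f_\rho\|_K\le R$. So on the event of Lemma~\ref{lem:norms}, all
$f,g\in\HD$ satisfy
\begin{equation}\label{eq:transfer}
 \|f-f_\rho\|_\rho^2\le4\|f-g\|_m^2+4\|g-f_\rho\|_m^2+\frac{10u}m(\|f\|_{\ell_1}+R)^2 .
\end{equation}

\begin{proof}[Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:lasso}]
Intersect the events of Lemmas~\ref{lem:approx} and~\ref{lem:norms} with those of
Lemma~\ref{lem:oracle} for $S'=S$ and $W=W_1,\dots,W_m$. The intersection has probability at least
$1-(3+9m+2m)e^{-u}\ge1-\delta$, and we work on it.

For $z\ge1$ put
\[
 \psi(z)=\frac{(z^2mu)^q+z^2u}m,\qquad n=\lceil(z^2mu)^q\rceil .
\]
Then $n/m\le2\psi(z)$ and $zn^{-1/(2q)}\le(mu)^{-1/2}$. Lemma~\ref{lem:width} therefore gives
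\[
 z\,\omega_n\sqrt{u/m}\le C\Big(zn^{1-1/(2q)}\sqrt{u/m}+\frac{zu}m\Big)
 \le C\,\frac{n+zu}m\le C\psi(z).
\]
Insert this in Lemma~\ref{lem:oracle} with $W=W_n$ and $g=g_D$, and use Lemma~\ref{lem:approx}. We
obtain a constant $C_0$ such that, for all $z\ge1$ and $f\in\HD$,
\begin{equation}\label{eq:master}
 \|f-g_D\|_m^2\le2\Delta(f,g_D)+C_0\psi(z)\Big(1+\frac{\|f\|_{\ell_1}}z\Big).
\end{equation}

For $f=f_{D,k}$ take $z=1+l_k$. Lemma~\ref{lem:l1} gives $\|f\|_{\ell_1}\le z$, and
Lemma~\ref{lem:num} with $B=2R$ gives $\Delta(f,g_D)\le Ck_0/k$. Now \eqref{eq:master} and
\eqref{eq:transfer} yield $\|f-f_\rho\|_\rho^2\le C(\psi(z)+k_0/k)$, which is \eqref{eq:upper}.

For $f=f^{\rm L}_{D,\gamma}$ take $z=1$, so that $\gamma\ge C_0\psi(1)$. Optimality in
\eqref{eq:lasso} gives $\Delta(f,g_D)\le2\gamma(2R-\|f\|_{\ell_1})$. Hence \eqref{eq:master} implies
\[
 \|f-g_D\|_m^2+3\gamma\|f\|_{\ell_1}\le(8R+1)\gamma .
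\]
Thus $\|f\|_{\ell_1}\le C$, and \eqref{eq:transfer} gives $\|f-f_\rho\|_\rho^2\le C\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout this subsection $m$ is large in terms of $s$ and $\theta$.

\subsubsection{Construction of the problem}

Put
\[
 r=\Big\lfloor\frac{s\log m}{(1+2s)\log5}\Big\rfloor,\qquad
 J=\Big\lfloor\frac{(mr)^q}r\Big\rfloor,\qquad n=Jr,
\]
so that $\frac12(mr)^q\le n\le(mr)^q$. Further put
\[
 b=n^{-\theta/2},\qquad p=\tfrac14n^{\theta-1/s},\qquad\mu=pb^2=\tfrac14n^{-1/s},\qquad
 \tau=\frac n{12m}\le1 .
\]
Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Split
$F=\spn\{e_1,\dots,e_n\}$ into mutually orthogonal subspaces $F_1,\dots,F_J$ of dimension $r$. By the
usual volume argument, the unit sphere of $F_j$ has a $\frac12$-net $U_j$ with $|U_j|\le5^r$. It
satisfies
\begin{equation}\label{eq:net}
 |v|\le2\max_{v'\in U_j}|v\cdot v'|\qquad\text{for all }v\in F_j .
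\end{equation}
Let $x^*=\tau^{1/4}e_0$ and $p_0=1-(n+J)p$. Since $\theta\le1/s-1$, we have $p\le1/(4n)$, and so
$p_0\ge\frac12$. With $\delta_x$ the unit mass at $x$, define
\[
 \rho_X=p_0\delta_{x^*}+p\sum_{i=1}^n\delta_{be_i}
 +\sum_{j=1}^J\frac p{|U_j|}\sum_{v\in U_j}\delta_{bv}.
\]
Let $\mathcal X$ be the support of $\rho_X$, and let $K(x,x')=x\cdot x'$. Then $\HK$ is isometric to
$\mathbb R^{n+1}$. Set $y=p_0\sqrt\tau$ if $x=x^*$, and let $y$ be uniform on $\{-1,1\}$ if $x\in F$.

We check that this problem belongs to $\mathcal P(s,\theta)$. Clearly $K(x,x)\le1$ and $|y|\le1$.
Also $f_\rho=p_0K_{x^*}=L_K\mathbf 1_{\{x^*\}}$, which gives Assumption~\ref{as:source}. The
operator $\Sigma=\int_Fxx^\top d\rho_X$ on $F$ satisfies $\mu I\preceq\Sigma\preceq2\mu I$. The
eigenvalues of $L_K$ are $p_0\sqrt\tau$ and those of $\Sigma$. Hence $\mu_1\le1$, and
$\mu_\ell\le2\mu\le(n+1)^{-1/s}$ for $2\le\ell\le n+1$. This gives Assumption~\ref{as:eig}. For
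Assumption~\ref{as:width}, take $V_j=\spn\{e_0\}$ if $j\le n$, which leaves a squared error of
$b^2\le j^{-\theta}$, and take $V_j=\HK$ if $j>n$.

If $\theta>0$, we may replace $\mathcal X$ by
\[
 \Big\{x=(x^{(i)})_{i\ge0}\in\ell^2:\ |x|\le1,\ \sum_{i\ge j}(x^{(i)})^2\le j^{-\theta}
 \text{ for all }j\ge1\Big\},
\]
again with the linear kernel. This set is compact, contains the support of $\rho_X$ and does not
depend on $m$. Assumption~\ref{as:width} holds on it with $V_j=\spn\{e_0,\dots,e_{j-1}\}$. The
estimators and their risks are unchanged.

\subsubsection{A good event}

Since $q/s\le1/(1+2s)$ and $5^r\le m^{s/(1+2s)}$, each support point has expected count at least
\[
 mp5^{-r}\ge\frac m4(mr)^{-\frac1{1+2s}}m^{-\frac s{1+2s}}\ge\frac{m^{s/(1+2s)}}{4r}\ge1 .
\]
In particular, there are at most $m$ support points. By the Chernoff bounds, outside an event of
probability $2m\exp(-m^{s/(1+2s)}/(32r))$ every support point has empirical frequency between one
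half and twice its mass. Assume that this holds. Then $S$ contains $K_x$ for every support point
$x$. Let $\hat p_0\in(0,1]$ be the frequency of $x^*$, and define
\[
 \hat\Sigma=\frac1m\sum_{x_i\in F}x_ix_i^\top,\qquad\zeta=\frac1m\sum_{x_i\in F}y_ix_i,\qquad
 G(w)=2\zeta\cdot w-w^\top\hat\Sigma w\quad(w\in F).
\]
We have $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$. The function $G$ is concave, $G(0)=0$, and
its maximum is $G_*=\zeta^\top\hat\Sigma^{-1}\zeta$.

Given the inputs, $mG_*=\epsilon^\top\Pi\epsilon$. Here $\epsilon=(y_i)_{x_i\in F}$ consists of
independent signs, and $\Pi$ is an orthogonal projection of rank $n$. This variable has mean $n$
and variance $2\sum_{i\ne j}\Pi_{ij}^2\le2n$. By Chebyshev's inequality,
\begin{equation}\label{eq:Gstar}
 G_*\ge\frac n{2m}
\end{equation}
outside a further event of probability $8/n$. Both exceptional probabilities tend to zero. The rest
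of the proof is deterministic.

\subsubsection{An invariant of the boosting path}

Every $f\in\HD$ can be written uniquely as $f(x)=tf_\rho(x)+w\cdot x$ with $t\in\mathbb R$ and
$w\in F$. Direct computation gives
\begin{align}
 \|y-f\|_m^2&=\hat p_0p_0^2\tau(1-t)^2+(1-\hat p_0)-G(w),\label{eq:emp}\\
 \|f-f_\rho\|_\rho^2&=p_0^3\tau(1-t)^2+w^\top\Sigma w,\label{eq:pop}\\
 \langle y-f,K_{x^*}\rangle_m&=\hat p_0p_0\tau(1-t),\qquad
 \langle y-f,K_x\rangle_m=x\cdot(\zeta-\hat\Sigma w)\quad(x\in F).\label{eq:corr}
\end{align}
So $t$ is the fraction of the signal that has been fitted, and $G(w)/G_*$ is the fitted fraction of
the noise energy in $F$.

\begin{lemma}\label{lem:grad}
If $|\langle y-f,K_x\rangle_m|\le\tau$ for every support point $x\in F$, then $G(w)\ge G_*/2$.
\end{lemma}

\begin{proof}
Let $v=\zeta-\hat\Sigma w$. By \eqref{eq:corr} and \eqref{eq:net}, the component of $v$ in each
$F_j$ has norm at most $2\tau/b$. Using $\hat\Sigma\succeq\frac\mu2I$, $n^{1/q}\le mr$ and
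\eqref{eq:Gstar}, we get
\[
 G_*-G(w)=v^\top\hat\Sigma^{-1}v\le\frac{8J\tau^2}{\mu b^2}
 =\frac29\cdot\frac nr\cdot\frac{n^{1/q}}{m^2}\le\frac{2n}{9m}\le\frac{G_*}2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inv}
Every function in parts (a) and (b) of Theorem~\ref{thm:lower} satisfies
\begin{equation}\label{eq:inv}
 0\le t\le1,\qquad G(w)\ge tG_*/6 .
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $(t_k,w_k)$ represent $f_k$. The claim holds for $k=0$. Assume it for $k-1$. By concavity,
\begin{equation}\label{eq:conc}
 G((1-\alpha_k)w_{k-1})\ge(1-\alpha_k)G(w_{k-1}).
\end{equation}
Suppose first that $g_k=K_x$ with $x\in F$. Then $t_k=(1-\alpha_k)t_{k-1}$. Since $0\in\Lambda_k$,
formula \eqref{eq:emp} gives $G(w_k)\ge G((1-\alpha_k)w_{k-1})$. Now \eqref{eq:inv} follows from
\eqref{eq:conc}.

Suppose next that $g_k=K_{x^*}$. By \eqref{eq:select}, \eqref{eq:corr} and $t_{k-1}\in[0,1]$, we
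have $|\langle y-f_{k-1},g\rangle_m|\le\tau$ for all $g\in S$. Lemma~\ref{lem:grad} gives
$G(w_{k-1})\ge G_*/2$. Since $w_k=(1-\alpha_k)w_{k-1}$ and $\alpha_k\le2/3$, inequality
\eqref{eq:conc} gives $G(w_k)\ge G_*/6$. By \eqref{eq:emp}, $t_k$ is the point nearest to $1$ in a
closed interval that contains $(1-\alpha_k)t_{k-1}\in[0,1]$. So $t_k\in[0,1]$, and \eqref{eq:inv}
holds.

(b) Since $x^*$ is orthogonal to $F$, we have
$\|f\|_{\ell_1}=p_0|t|+\|f-tf_\rho\|_{\ell_1}$. By \eqref{eq:emp}, problem \eqref{eq:lasso}
therefore separates in $t$ and $w$. The first part gives
$t=\max\{0,1-\gamma/(\hat p_0p_0\tau)\}$. In the second, comparison with $w=0$ gives $G(w)\ge0$. This
settles the case $t=0$. If $t>0$, then $\gamma<\tau$. Perturbing $f$ by small multiples of $g\in S$
shows that $|\langle y-f,g\rangle_m|\le\gamma$. So Lemma~\ref{lem:grad} applies and gives
\eqref{eq:inv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
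By the Cauchy--Schwarz inequality, $G(w)\le2\zeta\cdot w\le2(G_*\,w^\top\hat\Sigma w)^{1/2}$.
Together with \eqref{eq:inv} and \eqref{eq:Gstar}, this gives
\[
 w^\top\Sigma w\ge\tfrac12w^\top\hat\Sigma w\ge\frac{t^2G_*}{288}\ge\frac{t^2n}{576m}.
\]
Also $p_0^3\tau\ge n/(96m)$. Hence \eqref{eq:pop} yields
\[
 \|f-f_\rho\|_\rho^2\ge\frac nm\Big(\frac{(1-t)^2}{96}+\frac{t^2}{576}\Big)
 \ge\frac n{672m}\ge\frac{(mr)^q}{1344m}.
\]
Since $r$ is of order $\log m$, this is \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:screen}}

We first bound the size of the screened dictionary.

\begin{lemma}\label{lem:nhat}
Under Assumption~\ref{as:eig}, with probability at least $1-e^{-u}$ we have
$\hat n\le C(m^{s/(2+s)}+u)$, where $C$ depends only on $c$ and $s$.
\end{lemma}

\begin{proof}
Let $j=\lceil m^{s/(2+s)}\rceil$, and let $Q_j$ be as in the proof of Lemma~\ref{lem:width}. The
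variables $Z_i=\|(I-Q_j)K_{x_i}\|_K^2\in[0,1]$ have mean
$\sum_{\ell>j}\mu_\ell\le\frac{cs}{1-s}j^{1-1/s}$. The operator
$L_{K,D}(L_{K,D}+\lambda I)^{-1}$ on $\HK$ is dominated both by $I$ and by $L_{K,D}/\lambda$. Split
its trace along $Q_j$ and $I-Q_j$, and apply \eqref{eq:chernoff}. With probability at least
$1-e^{-u}$, for all $\lambda>0$,
\[
 \mathcal N_D(\lambda)\le j+\frac1{m\lambda}\sum_{i=1}^mZ_i
 \le j+\frac{2cs}{1-s}\cdot\frac{j^{1-1/s}}\lambda+\frac u{m\lambda}.
\]
If $n\ge j$ and $\lambda=\sqrt{n/m}$, then $\lambda\ge j^{-1/s}$ and $m\lambda\ge1$. So
$\mathcal N_D(\sqrt{n/m})\le(1+\frac{2cs}{1-s})j+u$. It follows that
$\hat n\le\lceil(1+\frac{2cs}{1-s})j+u\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
The dictionary $\hat S$ depends only on the inputs. Apply Lemma~\ref{lem:oracle} with $S'=\hat S$
and with $W$ spanned by the value vectors of $\hat S$. Then $\dim W\le|\hat S|\le4\hat n$ and
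$\omega=0$. Intersect its event with those of Lemmas~\ref{lem:approx}, \ref{lem:norms}
and~\ref{lem:nhat}. The intersection has probability at least $1-(9m+6)e^{-u}\ge1-\delta$.

Apply Proposition~\ref{prop:screen} to the vector $h$ of Lemma~\ref{lem:approx}. It gives
$\hat g\in\spn\hat S$ with
\[
 \|\hat g\|_{\ell_1(\hat S)}\le4R,\qquad
 \|\hat g-f_\rho\|_m\le2R\sqrt{\hat n/m}+5R\sqrt{u/m}.
\]
Lemma~\ref{lem:l1} gives $\|\hat f_{D,k}\|_{\ell_1(\hat S)}\le l_k$, and Lemma~\ref{lem:num} with
$B=4R$ gives $\Delta(\hat f_{D,k},\hat g)\le Ck_0/k$. By Lemma~\ref{lem:oracle} and
\eqref{eq:transfer}, for all $k\ge1$,
\[
 \|\hat f_{D,k}-f_\rho\|_\rho^2\le C\Big\{\frac{\hat n}m+\frac{(1+l_k)^2u}m+\frac{k_0}k\Big\}.
\]
Lemma~\ref{lem:nhat} now gives \eqref{eq:screenrate} and the bound on $|\hat S|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}

For $n\ge2$ put $\mu=n^{-1/s}\le\frac12$. Let $\rho_X$ be uniform on $\mathcal X=\{1,\dots,n\}$, and
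let $K(x,x')=n\mu\mathbf 1_{\{x=x'\}}$, so that $L_K=\mu I$. For $h\in\{-1,1\}^n$, let
$y\in\{-1,1\}$ have conditional mean $f_\rho=\mu h$. Since $K(x,x)=n^{1-1/s}\le n^{-\theta}$, these
problems belong to $\mathcal P(s,\theta)$.

(a) We use Assouad's argument with $n=\lceil(8m)^{s/(2+s)}\rceil$. If two sign vectors differ in one
coordinate, the Kullback--Leibler divergence between the corresponding laws of $D$ is
\[
 \frac mn\,\mu\log\frac{1+\mu}{1-\mu}\le\frac{4m\mu^2}n\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $\frac12$. So for uniformly random
$h$, any estimator misses the sign of $f_\rho(x)$ with probability at least $\frac14$, at each $x$.
Each miss contributes at least $\mu^2/n$ to the excess risk. The expected excess risk is therefore at
least $\mu^2/4\ge c_1m^{-2/(2+s)}$ for some $h$.

(b) Take $n=\lfloor(4C_1)^{-s/2}m^{s/(2+s)}\rfloor$. A combination of at most $n/2$ kernel sections
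vanishes on at least half of $\mathcal X$. Its excess risk is therefore at least
$\mu^2/2\ge2C_1m^{-2/(2+s)}$.\qed

\end{document}
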